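\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{center}\Large
A HYBRID ALGORITHM FOR EQUILIBRIUM, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS, AND THE RADON--NIKOD\'YM PROPERTY
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{ABSTRACT}
We construct a hybrid algorithm for countable families of generalized equilibrium, variational inequality and fixed point problems in a Banach space that need not be reflexive. The monotone operators are only assumed continuous and are used through their values. For data compatible with the weak$^*$ topology, the algorithm converges strongly in every dual space with the Radon--Nikod\'ym property. In an arbitrary Banach space, it converges strongly for variational inequalities as soon as some solution lies in a prescribed countable union of norm-fragmented compact sets. We prove that this condition is also necessary. If a separable set, or a closed convex set, is not covered by such a union, then no deterministic method based on operator values converges, even weakly, to a zero of every inverse strongly monotone operator that vanishes somewhere on the set.

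\medskip\noindent
2020 \emph{Mathematics Subject Classification}: 47H05, 47J25, 46B22, 65K15.

\medskip\noindent
\textbf{KEYWORDS}: Equilibrium problems, shrinking projection method, monotone mappings, Radon--Nikod\'ym property, fragmentability, nonreflexive spaces.

\subsection*{INTRODUCTION}
Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $C\subset E$ is nonempty, closed and convex. A mapping $B:C\to E^*$ is \emph{monotone} if $\ip{x-y}{Bx-By}\ge0$ for all $x,y\in C$. It is \emph{$\gamma$-inverse strongly monotone}, where $\gamma>0$, if $\ip{x-y}{Bx-By}\ge\gamma\|Bx-By\|^2$. Given $f:C\times C\to\R$, the generalized equilibrium problem has the solution set
\[
GEP(f,B)=\{u\in C: f(u,y)+\ip{y-u}{Bu}\ge0\ \ \forall y\in C\}.
\]
The case $f=0$ is the variational inequality, with solution set $VI(B,C)$.

\begin{re}\label{re:zero}
If $A:C\to E^*$ is $\gamma$-inverse strongly monotone and has a zero $p$, then $VI(A,C)=A^{-1}(0)$. Indeed, $u\in VI(A,C)$ gives $\gamma\|Au\|^2\le\ip{u-p}{Au}\le0$. Zeros of such operators therefore need no separate treatment.
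\end{re}

When $E$ is smooth, with normalized duality mapping $J$, put $\phi(x,y)=\|x\|^2-2\ip{x}{Jy}+\|y\|^2$. If $E$ is also reflexive and strictly convex, the \emph{generalized projection} $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. A mapping $T:C\to C$ with fixed point set $F(T)\ne\emptyset$ is \emph{relatively nonexpansive} if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$, and if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota \cite{TTK}. Takahashi and Zembayashi \cite{TZ} applied it to equilibrium problems in Banach spaces. Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye \cite{src} worked in a $2$-uniformly convex and uniformly smooth space, with finitely many continuous relatively nonexpansive $T_j$ and inverse strongly monotone $A_i$, used cyclically, and with continuous monotone $B_1,B_2$. Their scheme is
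\begin{equation}\label{old}
\left\{\begin{array}{l}
z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nA_{n+1}x_n),\quad y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_{n+1}z_n),\\[2pt]
f_k(u_{k,n},y)+\ip{y-u_{k,n}}{B_ky_n+r_n^{-1}(Ju_{k,n}-Jy_n)}\ge0\quad\forall y\in C,\ k=1,2,\\[2pt]
w_n=J^{-1}(\beta Ju_{1,n}+(1-\beta)Ju_{2,n}),\\[2pt]
C_{n+1}=\{z\in C_n:\phi(z,w_n)\le\phi(z,x_n)\},\quad x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{array}\right.
\end{equation}
where $C_0=C$ and $\inf r_n>0$. Their Theorem 1 asserts strong convergence to a common element of the sets $F(T_j)$, $A_i^{-1}(0)$ and $GEP(f_k,B_k)$.

\begin{re}\label{re:false}
Under these hypotheses the scheme has to be changed. Take $E=C=\R$, $f_k=0$, $A_i=0$, $T_j=B_k=I$, $r_n=3$ and $x_0=1$. The only solution is $0$. But $w_n=-2x_n$, so $C_1=(-\infty,-\frac12]$ and $C_2=C_1\cap[\frac14,\infty)=\emptyset$.
\end{re}

The geometric assumptions of hybrid methods have been relaxed in several ways. Kimura and Takahashi \cite{KT} used the Kadec--Klee property in reflexive spaces, and Reich and Sabach \cite{RS} used Bregman distances in reflexive spaces. Izuchukwu, Reich and Shehu \cite{IRS} studied explicit methods for Lipschitz monotone operators in reflexive spaces. Recently, Uba \cite{U1,U2} treated countable families of all three kinds of problems in uniformly convex and uniformly smooth spaces, using resolvents of the monotone operators. Reflexivity is common to all these results. Without it, Borwein and Lewis \cite{BL} proved that the minimizers of a strongly rotund function, such as the entropy on $L^1$, converge in norm along decreasing sequences of convex sets.

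Our aim is to determine exactly how far a theorem of the type stated in \cite{src} extends. Theorem \ref{th:main} gives strong convergence with no reflexivity, smoothness or rotundity of the space, and with no Lipschitz condition on the operators. Theorem \ref{th:conv} shows that the compactness hypothesis which replaces these assumptions is necessary, for our algorithm and for any other deterministic method based on operator values. For dual spaces and predual-valued operators, the dividing line is the Radon--Nikod\'ym property.

\subsection*{PRELIMINARIES}
We fix a closed subspace $Y\subset E^*$ which is \emph{norming}, that is, $\|x\|=\sup\{\ip{x}{\psi}:\psi\in Y,\ \|\psi\|\le1\}$ for all $x\in E$. Our operators take their values in $Y$. We regard $E$ as a closed subspace of $Y^*$ and write $\tau$ for the topology that the weak$^*$ topology of $Y^*$ induces on $E$. The norm is $\tau$-lower semicontinuous, and $\tau$-compact sets are bounded. The two main cases are
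\begin{itemize}
\item $Y=E^*$, where $\tau$ is the weak topology;
\item $E=Y^*$, where $\tau$ is the weak$^*$ topology.
\end{itemize}
Unqualified topological terms refer to the norm. Weak convergence always means convergence against all of $E^*$.

A set $K\subset E$ is \emph{fragmented} if each nonempty subset of $K$ has nonempty relatively $\tau$-open subsets of arbitrarily small diameter. We call $P\subset E$ \emph{admissible} if it is covered by countably many fragmented $\tau$-compact subsets of $E$. Countable sets are admissible. So are subsets, countable unions, translates and dilates of admissible sets.

\begin{lem}[see \cite{Nam,Ph}]\label{lem:frag}
Weakly compact subsets of a Banach space are fragmented for the weak topology. The closed unit ball of a dual space is fragmented for the weak$^*$ topology if and only if that dual space has the Radon--Nikod\'ym property.
\end{lem}

Following the approach of \cite{KT}, we obtain convergence of the iterates from the nesting of the sets alone. A \emph{projection rule for $P$} assigns a point $\Pi(D)\in D$ to each $\tau$-closed convex set $D$ meeting $P$, in such a way that
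\begin{equation}\label{rule}
D_1\supset D_2\supset\cdots,\quad P\cap\bigcap_nD_n\ne\emptyset\quad\Longrightarrow\quad\Big\|\Pi(D_n)-\Pi\Big(\bigcap_mD_m\Big)\Big\|\to0.
\end{equation}
The next proof uses transfinite slicing, a standard device for constructing selections; compare \cite{GMS}.

\begin{lem}\label{lem:rule}
Every admissible set has a projection rule.
\end{lem}

\begin{proof}
In this proof, compactness refers to $\tau$. Let $K$ be nonempty, compact and fragmented, and let $\eps>0$. Put $K^0=K$. Obtain $K^{\alpha+1}$ from $K^\alpha$ by removing a nonempty relatively $\tau$-open set of diameter at most $\eps$, take intersections at limit ordinals, and continue until the empty set is reached.

Let $D\subset K$ be nonempty and compact. By compactness, the first ordinal $\beta$ with $D\cap K^\beta=\emptyset$ is a successor, say $\alpha(D)+1$. The set $R_\eps(D)=D\cap K^{\alpha(D)}$ is nonempty, compact and of diameter at most $\eps$. Suppose that compact sets $D_n\subset K$ decrease to $D$. Then $D_n\cap K^{\alpha(D)+1}=\emptyset$ for large $n$, so $\alpha(D_n)=\alpha(D)$. Thus, from some index on, $R_\eps(D_n)$ decreases to $R_\eps(D)$.

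Put $D^{(0)}=D$ and $D^{(j)}=R_{1/j}(D^{(j-1)})$, and let $\pi_K(D)$ be the unique point of $\bigcap_jD^{(j)}$. By induction on $j$, the sets $D_n^{(j)}$ decrease to $D^{(j)}$ from some index on. For such $n$, both $\pi_K(D_n)$ and $\pi_K(D)$ lie in $D_n^{(j)}$, so their distance is at most $1/j$. Hence $\pi_K(D_n)\to\pi_K(D)$.

Finally, let $P\subset\bigcup_mK_m$ with each $K_m$ compact and fragmented. Put $\Pi(D)=\pi_{K_m}(D\cap K_m)$, where $m=m(D)$ is the least index with $D\cap K_m\ne\emptyset$. In the situation of \eqref{rule}, compactness gives $m(D_n)=m(\bigcap_lD_l)$ for large $n$, and \eqref{rule} follows.
\end{proof}

In concrete spaces a rule is usually given by a minimization problem. The following argument is that of Borwein and Lewis \cite{BL}.

\begin{lem}\label{lem:rotund}
Let $h:E\to(-\infty,\infty]$ be proper, convex, and strictly convex on $P=\{h<\infty\}$, with $\tau$-compact sublevel sets. Suppose that $x_n\to x$ in $\tau$ and $h(x_n)\to h(x)<\infty$ imply $\|x_n-x\|\to0$. Then $\Pi(D)=\operatorname{argmin}_Dh$ is a projection rule for $P$.
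\end{lem}

\begin{proof}
The minimizers exist and are unique. In the situation of \eqref{rule}, put $x_n=\Pi(D_n)$ and $x=\Pi(\bigcap D_n)$. Then $h(x_n)\le h(x)$. Every $\tau$-cluster point of $\{x_n\}$ lies in $\bigcap D_n$ and in the $\tau$-compact set $\{h\le h(x)\}$, so it equals $x$. Hence $x_n\to x$ in $\tau$. Lower semicontinuity gives $h(x_n)\to h(x)$, and so $x_n\to x$.
\end{proof}

\begin{re}\label{re:ex}
Lemma \ref{lem:rotund} applies in the following cases.
\begin{itemize}
\item[(i)] $E$ is reflexive, smooth and strictly convex with the Kadec--Klee property, $Y=E^*$, and $h=\phi(\cdot,x_0)$. Here $P=E$ and $\Pi(D)=\Pi_Dx_0$.
\item[(ii)] $E=\ell^1$, $Y=c_0$ and $h(x)=\|x\|_1+\|x\|_2^2$, with $P=E$. Both terms are $\tau$-lower semicontinuous, so along a $\tau$-convergent sequence with $h(x_n)\to h(x)$ we have $\|x_n\|_1\to\|x\|_1$. With coordinatewise convergence this gives norm convergence.
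\item[(iii)] $E=L^1[0,1]$, $Y=L^\infty[0,1]$, and $h(x)=\int x\log x$ for $x\ge0$, with $h=\infty$ elsewhere \cite{BL}. Here $P$ consists of the nonnegative functions of finite entropy.
\end{itemize}
\end{re}

From now on $C$ is $\tau$-closed. We impose the following conditions on bifunctions, for all $x,y,z\in C$:
\begin{itemize}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and $\tau$-lower semicontinuous.
\end{itemize}
For $Y=E^*$, Mazur's theorem shows that these are the conditions on $C$ and $f$ used in \cite{src}. By (A4), each $f(x,\cdot)$ has a continuous affine minorant. The next lemma is standard \cite{BO}.

\begin{lem}\label{lem:minty}
Let $G$ satisfy (A1)--(A4) and let $u\in C$. Then $G(u,y)\ge0$ for all $y\in C$ if and only if $G(y,u)\le0$ for all $y\in C$.
\end{lem}

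\begin{proof}
Necessity follows from (A2). Conversely, for $y_t=ty+(1-t)u$ with $0<t<1$ we have $0\le tG(y_t,y)+(1-t)G(y_t,u)\le tG(y_t,y)$. Now use (A3).
\end{proof}

\begin{lem}\label{lem:aux}
Let $f$ satisfy (A1)--(A4) and
\begin{itemize}
\item[(A5)] either the intersection of $C$ with every closed ball is $\tau$-compact, or $f(x,y)=\Theta(y)-\Theta(x)$ for some $\Theta:C\to\R$.
\end{itemize}
Then for $x\in C$, $b\in Y$ and $r,\eps>0$ there is $u\in C$ with
\[
f(u,y)+\ip{y-u}{b}+\frac{\|y-x\|^2-\|u-x\|^2}{2r}+\eps\|y-u\|\ge0\quad\forall y\in C.
\]
\end{lem}

\begin{proof}
Put $q(y)=\ip{y}{b}+\|y-x\|^2/(2r)$. In the second case of (A5), $\Theta+q$ is lower semicontinuous and bounded below on $C$, and the assertion is Ekeland's variational principle.

In the first case, $G(u,y)=f(u,y)+q(y)-q(u)$ satisfies (A1)--(A4). The sets $M(y)=\{z\in C:G(y,z)\le0\}$ are $\tau$-closed. They are bounded because $f(y,\cdot)$ has a continuous affine minorant, so they are $\tau$-compact. Each convex combination $z=\sum\lambda_iy_i$ of points of $C$ lies in some $M(y_i)$, since otherwise $0=G(z,z)\le\sum\lambda_iG(z,y_i)<0$. By Ky Fan's form of the KKM lemma \cite{Fan}, the sets $M(y)$ have a common point $u$. Lemma \ref{lem:minty} gives the assertion, even with $\eps=0$.
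\end{proof}

Condition (A5) is automatic if $E=Y^*$, in particular in reflexive spaces. It also holds for $f=0$ in every space.

For the fixed point problems, fix a continuous convex $g:E\to\R$ with subgradients $g'(x)\in\partial g(x)\cap Y$ for $x\in C$. Put $D_g(z,x)=g(z)-g(x)-\ip{z-x}{g'(x)}\ge0$. We consider mappings $T:C\to C$ such that
\begin{itemize}
\item[(T1)] $D_g(p,Tx)\le D_g(p,x)$ for $p\in F(T)$ and $x\in C$;
\item[(T2)] $x_n\to x$ in $C$ and $D_g(x,Tx_n)\to0$ imply $Tx=x$.
\end{itemize}

\begin{re}\label{re:T}
The subgradient inequality gives $D_g(x,y)\ge g(x)+g(y)-2g(\frac{x+y}2)$. Hence (T2) holds if $T$ is continuous and $g$ is strictly convex on $C$. If $E$ is smooth and strictly convex, $Y=E^*$ and $g=\|\cdot\|^2$, then $D_g=\phi$, so continuous relatively nonexpansive mappings satisfy (T1) and (T2). When there is no fixed point constraint, take $g=0$ and $T=I$.
\end{re}

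\subsection*{RESULTS}
For $k\ge1$, let $f_k$ satisfy (A1)--(A5), let $B_k:C\to Y$ be continuous and monotone, and let $T_k:C\to C$ satisfy (T1) and (T2). Put
\[
F=\bigcap_{k\ge1}F(T_k)\cap\bigcap_{k\ge1}GEP(f_k,B_k).
\]
Finite families are included by repetition. Let $\Pi$ be a projection rule for a set $P\subset E$. Choose finite index sets $I_n$ such that each $k$ belongs to infinitely many of them, positive numbers $\eps_n\to0$, and arbitrary $r_{k,1}>0$. Starting from $C_1=C$, we study the process
\begin{equation}\label{alg}
\left\{\begin{array}{l}
x_n=\Pi(C_n);\quad\text{for }k\in I_n\text{ choose }u_{k,n}\in C\text{ such that, for all }y\in C,\\[4pt]
\displaystyle f_k(u_{k,n},y)+\ip{y-u_{k,n}}{B_kx_n}+\frac{\|y-x_n\|^2-\|u_{k,n}-x_n\|^2}{2r_{k,n}}+\eps_n\|y-u_{k,n}\|\ge0;\\[10pt]
C_{n+1}=\{z\in C_n:\ f_k(u_{k,n},z)+\ip{z-u_{k,n}}{B_ku_{k,n}}\le0\\[2pt]
\hspace{3.2cm}\text{and }D_g(z,T_kx_n)\le D_g(z,x_n)\text{ for all }k\in I_n\};\\[4pt]
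r_{k,n+1}=\begin{cases}r_{k,n}/2&\text{if }k\in I_n\text{ and }4r_{k,n}\|B_ku_{k,n}-B_kx_n\|>\|u_{k,n}-x_n\|,\\ r_{k,n}&\text{otherwise.}\end{cases}
\end{array}\right.
\end{equation}
Each active $B_k$ is evaluated twice, and there is no line search. Cutting at a trial point is familiar from Solodov and Svaiter \cite{SS}, and the step size test is of the kind used by Tseng \cite{Ts}.

\begin{lem}\label{lem:well}
If $F\cap P\ne\emptyset$, then \eqref{alg} is well defined, and each $C_n$ is a $\tau$-closed convex set containing $F$.
\end{lem}

\begin{proof}
Suppose that $C_n$ has these properties. It meets $P$, so $x_n$ is defined, and $u_{k,n}$ exists by Lemma \ref{lem:aux}. The bifunction
\[
G_k(x,y)=f_k(x,y)+\ip{y-x}{B_kx}
\]
satisfies (A1)--(A4). Thus $\{z\in C:G_k(u_{k,n},z)\le0\}$ is $\tau$-closed and convex, and it contains $F$ by Lemma \ref{lem:minty}. The function $D_g(\cdot,T_kx_n)-D_g(\cdot,x_n)$ is affine with linear part in $Y$, and it is nonpositive on $F$ by (T1). So $C_{n+1}$ has the stated properties.
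\end{proof}

\begin{theo}\label{th:main}
Let $E$ be any real Banach space, $Y\subset E^*$ a closed norming subspace, and $C$ a nonempty $\tau$-closed convex set. Let $f_k$, $B_k$, $T_k$ be as above. Let $\Pi$ be a projection rule for $P$; such a rule exists whenever $P$ is admissible. If $F\cap P\ne\emptyset$, then the sequence $\{x_n\}$ defined by \eqref{alg} converges strongly to a point of $F$. For the rule of Lemma \ref{lem:rotund}, the limit is the minimizer of $h$ on $F$.
\end{theo}

\begin{proof}
By Lemma \ref{lem:well} and \eqref{rule}, $x_n\to x^*:=\Pi(\bigcap_nC_n)$, and $x^*$ lies in every $C_n$. Fix $k$. Below, $n$ runs through the infinite set $\{n:k\in I_n\}$, and we drop the index $k$.

Since $g$ is locally Lipschitz, $D_g(x^*,x_n)\to0$. As $x^*\in C_{n+1}$, also $D_g(x^*,Tx_n)\to0$. Hence $Tx^*=x^*$ by (T2).

Next we show that $x^*\in GEP(f,B)$. Put
\[
d_n=\|u_n-x_n\|,\qquad e_n=\|x_n-x^*\|,\qquad\eta_n=\|Bu_n-Bx_n\|.
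\]
Let $v\in C$ and take $y=u_n+t(v-u_n)$ in \eqref{alg}, with $0<t<1$. We have $f(u_n,y)\le tf(u_n,v)$ and $\|y-x_n\|\le d_n+t\|v-u_n\|$. Dividing by $t$ and letting $t\downarrow0$ gives
\[
f(u_n,v)+\ip{v-u_n}{Bx_n}\ge-(d_n/r_n+\eps_n)\|v-u_n\|.
\]
Consequently
\begin{equation}\label{res}
G(v,u_n)\le-G(u_n,v)\le(d_n/r_n+\eps_n+\eta_n)\|v-u_n\|.
\end{equation}
It suffices to find a subsequence along which $d_n/r_n\to0$. Along it, $d_n\to0$ because $r_n$ is nonincreasing, so $u_n\to x^*$ and $\eta_n\to0$. Then \eqref{res} and (A4) give $G(v,x^*)\le0$ for all $v\in C$, and Lemma \ref{lem:minty} applies.

Taking $y=x^*$ in \eqref{alg}, we get
\begin{equation}\label{star}
\frac{d_n^2-e_n^2}{2r_n}\le f(u_n,x^*)+\ip{x^*-u_n}{Bx_n}+\eps_n\|x^*-u_n\|.
\end{equation}

\emph{Case 1: the step size is halved finitely often.} For large $n$, $r_n=r$ is constant and $\eta_n\le d_n/(4r)$. Since $x^*\in C_{n+1}$, we have $G(u_n,x^*)\le0$, so the right side of \eqref{star} is at most $(\eta_n+\eps_n)(d_n+e_n)$. It follows that $d_n-e_n\le d_n/2+2r\eps_n$. Thus $d_n/r_n\to0$.

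\emph{Case 2: the step size is halved infinitely often.} Then $r_n\to0$. We have $f(u_n,x^*)\le-f(x^*,u_n)$, the function $f(x^*,\cdot)$ has a continuous affine minorant, and $\{Bx_n\}$ is bounded. So \eqref{star} gives
\[
d_n^2-e_n^2\le Mr_n(1+d_n+e_n)
\]
with $M$ independent of $n$. Hence $d_n\to0$, and $\eta_n\to0$ by continuity of $B$ at $x^*$. At the halving steps, $d_n/r_n<4\eta_n\to0$.

Therefore $x^*\in F$. The last assertion follows from $F\subset\bigcap_nC_n$.
\end{proof}

If $E$ itself is admissible, nothing needs to be known about the location of the solutions. Lemmas \ref{lem:frag} and \ref{lem:rule} thus give the following.

\begin{cor}\label{cor:rnp}
Let $E=Y^*$ have the Radon--Nikod\'ym property, and let $C$ be weak$^*$ closed and convex. Let the $f_k$ satisfy (A1)--(A4), let $B_k:C\to Y$ be continuous and monotone, and let the $T_k$ satisfy (T1) and (T2). Then $E$ has a projection rule, and with this rule \eqref{alg} converges strongly to a point of $F$ whenever $F\ne\emptyset$.
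\end{cor}

This covers all reflexive spaces, all separable dual spaces, such as $\ell^1$ and the trace class on $\ell^2$, and $\ell^1(\Gamma)$ for every set $\Gamma$. For the problem of \cite{src}, add the pairs $(0,A_i)$ to the pairs $(f_k,B_k)$ and use Remarks \ref{re:zero}, \ref{re:ex}(i) and \ref{re:T}.

\begin{cor}\label{cor:src}
Let $E$ be reflexive, smooth and strictly convex with the Kadec--Klee property, and let $x_0\in E$. Consider countably many continuous relatively nonexpansive $T_j:C\to C$, inverse strongly monotone $A_i:C\to E^*$, continuous monotone $B_k:C\to E^*$, and $f_k$ satisfying (A1)--(A4). Suppose that
\[
F=\bigcap_jF(T_j)\cap\bigcap_iA_i^{-1}(0)\cap\bigcap_kGEP(f_k,B_k)\ne\emptyset.
\]
Then \eqref{alg}, with $D_g=\phi$ and $\Pi(D)=\Pi_Dx_0$, converges strongly to $\Pi_Fx_0$. The same holds for merely continuous monotone $A_i$, with $VI(A_i,C)$ in place of $A_i^{-1}(0)$.
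\end{cor}

We turn to the converse. A \emph{method} is a sequence of arbitrary maps $\Phi_n,\Psi_n:Y^n\to E$, $n\ge0$. Applied to $A:E\to Y$, it produces queries and outputs
\[
y_n=\Phi_n(Ay_0,\dots,Ay_{n-1}),\qquad x_n=\Psi_n(Ay_0,\dots,Ay_{n-1}).
\]
No continuity, measurability or computability is required. After repeating outputs, any deterministic iteration that uses $A$ through finitely many values per step has this form. In the next theorem the method may depend on $P$, and its limit need not belong to $P$.

\begin{theo}\label{th:conv}
Let $E$ be a real Banach space and $Y\subset E^*$ a closed norming subspace. Let $P\subset E$ be nonempty, and either separable or closed and convex. The following are equivalent.
\begin{itemize}
\item[(a)] $P$ is admissible.
\item[(b)] $P$ has a projection rule.
\item[(c)] There is a method whose outputs converge strongly to a zero of $A$, for every continuous monotone $A:E\to Y$ having a zero in $P$.
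\item[(d)] There is a method whose outputs converge weakly to a zero of $A$, for every $1$-inverse strongly monotone $A:E\to Y$ having a zero in $P$.
\end{itemize}
\end{theo}

The substantial implication is (d)$\Rightarrow$(a). As in the resisting oracle technique of Nemirovsky and Yudin \cite{NY}, we build the operator while the method runs. The use of countable trees to reach arbitrary separable sets is modelled on Scheepers' proof of Telg\'arsky's theorem on the Menger game \cite{Sch}. We need three lemmas.

Let $\mathcal L$ be the set of affine functions $a(z)=\ip{z}{a'}+a(0)$ on $Y^*$ with $a'\in Y$. Consider a finite or infinite list $\sigma=(a_0,a_1,\dots)$ in $\mathcal L$ with
\begin{equation}\label{size}
\|a_i'\|+|a_i(0)|\le2^{-i-1}.
\end{equation}
For $x\in E$, the function $s\mapsto\sum_i(a_i(x)-s)_+$ is finite, nonnegative, continuous and nonincreasing on $[0,\infty)$. It therefore has a unique fixed point $s_\sigma(x)\ge0$. Define
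\[
w_i(x)=(a_i(x)-s_\sigma(x))_+,\qquad A_\sigma x=\sum_iw_i(x)a_i'\in Y.
\]

\begin{lem}\label{lem:op}
\begin{itemize}
\item[(i)] $A_\sigma$ is $1$-inverse strongly monotone.
\item[(ii)] If $\{x\in E:a_i(x)\le0\ \forall i\}$ is nonempty, it equals $A_\sigma^{-1}(0)$.
\item[(iii)] If $a_i(x)>0$ for some $i$, then $s_\sigma(x)>0$. Appending functions whose values at $x$ are at most $s_\sigma(x)$ changes neither $s_\sigma(x)$ nor $A_\sigma x$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Delta$ denote the value at $x$ minus the value at $y$. Since $(t_+-t'_+)(t-t')\ge(t_+-t'_+)^2$, we have $\Delta w_i(\Delta a_i-\Delta s_\sigma)\ge(\Delta w_i)^2$. Also $\sum_i\Delta w_i=\Delta s_\sigma$ and $\sum_i\|a_i'\|^2\le1$. Hence
\[
\ip{x-y}{A_\sigma x-A_\sigma y}=\sum_i\Delta w_i\,\Delta a_i\ge(\Delta s_\sigma)^2+\sum_i(\Delta w_i)^2\ge(\Delta s_\sigma)^2+\|A_\sigma x-A_\sigma y\|^2.
\]
This proves (i). By definition, $s_\sigma(y)=0$ exactly when all $a_i(y)\le0$, and then $A_\sigma y=0$. If such a $y$ exists and $A_\sigma x=0$, the display gives $s_\sigma(x)=0$. This proves (ii) and the first part of (iii). The rest follows from the uniqueness of the fixed point.
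\end{proof}

Fix a method as in (d). We define certain lists, called \emph{positions}, by induction. The empty list is the position of length $0$, with $A_\emptyset=0$. Let $\sigma=(a_0,\dots,a_{2n-1})$ be a position of length $n$. Let $y_0,\dots,y_n$ and $x_0,\dots,x_n$ be the first queries and outputs of the method applied to $A_\sigma$, and write $y_\sigma=y_n$, $x_\sigma=x_n$. A \emph{successor} of $\sigma$ is obtained by appending $a_{2n},a_{2n+1}\in\mathcal L$ that satisfy \eqref{size} and
\[
a_{2n}(y_n)>0,\qquad\max\{a_{2n}(y_i),a_{2n+1}(y_i)\}\le s_\sigma(y_i)\quad(i<n).
\]
These successors are the positions of length $n+1$. An \emph{extension} of $\sigma$ is a position reached from it by one or more such steps.

By Lemma \ref{lem:op}(iii), passing to a successor preserves $s_\sigma(y_i)$ and $A_\sigma y_i$ for $i<n$. It therefore preserves $y_0,\dots,y_n$ and $x_0,\dots,x_n$. By induction, $s_\sigma(y_i)>0$ for $i<n$. This gives our first observation.
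\begin{itemize}
\item[(P1)] Any two members of $\mathcal L$, the first of which is positive at $y_\sigma$, define a successor of $\sigma$ after multiplication by a small positive number.
\end{itemize}
Put $Q(\sigma)=\{z\in Y^*:a(z)<0\text{ for all }a\text{ in }\sigma\}$. This set is weak$^*$ open. If $\sigma_\infty$ is the union of an infinite chain of successive extensions, Lemma \ref{lem:op}(iii) shows that the method applied to $A_{\sigma_\infty}$ produces the queries and outputs attached to the positions of the chain. So (d) and Lemma \ref{lem:op}(i),(ii) give the second observation.
\begin{itemize}
\item[(P2)] If a point of $P$ lies in $Q(\sigma)$ for every $\sigma$ in an infinite chain, then the outputs converge weakly to a point at which every function of the chain is nonpositive.
\end{itemize}

For $\theta>0$, call a nonempty bounded set $Z\subset Y^*$ \emph{$\theta$-elusive} if, for every weak$^*$ open $W$ meeting $Z$ and every finite-dimensional subspace $V\subset E$, some $z\in Z\cap W$ has $\dist(z,V)>\theta$. Call it \emph{elusive} if this holds for some $\theta$.

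\begin{lem}\label{lem:elusive}
Let $S\subset E\cap Q(\sigma)$ be nonempty. Suppose that $S$ is separable and not admissible, or that $S$ is relatively open in a convex subset of $E$ that is not admissible. Then there is an elusive set $Z\subset Q(\sigma)$ such that $S\cap W$ is not admissible for any weak$^*$ open set $W$ meeting $Z$.
\end{lem}

\begin{proof}
Let $S'$ consist of the points of $S$ all of whose norm neighbourhoods meet $S$ in a non-admissible set. In the separable case, $S\setminus S'$ is admissible by the Lindel\"of property. In the other case $S'=S$, because a convex set is covered by the dilates $p+m(O-p)$, $m\ge1$, of any relative neighbourhood $O$ of one of its points $p$. In both cases $S'$ is not admissible.

Choose a closed ball $U\subset Q(\sigma)$ of $Y^*$, of positive radius, centred at a point of $S'$. Then $S'\cap U$ is not admissible. Its weak$^*$ closure $K$ is a weak$^*$ compact subset of $U$. A weak$^*$ open set meeting $K$ contains a point of $S'$, so it meets $S$ in a non-admissible set. It remains to find an elusive $Z\subset K$.

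If some $z\in K$ lies outside $E$, take $Z=\{z\}$ and $0<\theta<\dist(z,E)$. Otherwise $K$ is a $\tau$-compact subset of $E$, and so it is not fragmented. There are then $\theta>0$ and a nonempty $Z\subset K$ all of whose nonempty relatively weak$^*$ open subsets have diameter greater than $4\theta$. Suppose that one such subset $Z\cap W$ lay within distance $\theta$ of a finite-dimensional subspace. Being bounded, it would be covered by finitely many closed balls of radius $2\theta$. Take a minimal such cover and delete from $Z\cap W$ all the balls but one. Closed balls are weak$^*$ closed, so what remains is a nonempty relatively weak$^*$ open subset of $Z$ of diameter at most $4\theta$. This contradiction shows that $Z$ is $\theta$-elusive.
\end{proof}

The next lemma says that the output can be driven into a prescribed half-space without losing a given elusive set.

\begin{lem}\label{lem:steer}
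Let $\sigma$ be a position, $Z$ a $\theta$-elusive set meeting $Q(\sigma)$, and $c\in\mathcal L$. Let $S\subset P\cap Q(\sigma)\cap\{c<0\}$ be separable. There are countably many extensions $\rho$ of $\sigma$, each satisfying
\[
Z\cap Q(\rho)\ne\emptyset\quad\text{and}\quad c(x_\rho)<1,
\]
whose sets $Q(\rho)$ cover all but countably many points of $S$.
\end{lem}

\begin{proof}
Put $M=(1+\sup_Z|c|)/\theta$. Let $\rho$ be a position of length $n$ with $Z\cap Q(\rho)\ne\emptyset$, and let $q\in S\cap Q(\rho)$, $q\ne y_\rho$. Put $V=\spn\{q,y_\rho,x_0,\dots,x_n\}$ and choose $z\in Z\cap Q(\rho)$ with $\dist(z,V)>\theta$. Since $V$ is weak$^*$ closed, $\dist(z,V)$ is the norm of the restriction of $z$ to the annihilator of $V$ in $Y$. So some $\psi\in Y$ vanishes on $V$ and satisfies $\ip{z}{\psi}=1$ and $\|\psi\|\le1/\theta$. Choose $a\in\mathcal L$ with $a(q)<0<a(y_\rho)$, and put
\[
\tilde a=a-(a(z)+1)\psi,\qquad\tilde c=c-(c(z)+1)\psi.
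\]
Both functions are negative at $q$ and at $z$, and $\tilde a(y_\rho)>0$. By (P1), they define a successor $\rho'$ with $q,z\in Q(\rho')$. Moreover,
\begin{equation}\label{near}
|\tilde c(x)-c(x)|\le M\dist(x,\spn\{x_0,\dots,x_n\})\qquad(x\in E).
\end{equation}
By the Lindel\"of property, we can select countably many of these successors whose sets $Q(\rho')$ cover $(S\cap Q(\rho))\setminus\{y_\rho\}$.

Start at $\sigma$ and repeat this selection at each selected successor. We obtain a countable tree $\mathcal T$ of positions $\rho$, each with $Z\cap Q(\rho)\ne\emptyset$. Let $q\in S$ differ from the countably many points $y_\rho$, $\rho\in\mathcal T$. Then $\mathcal T$ has an infinite branch along which $q\in Q(\rho)$. By (P2), the outputs $x_n$ on this branch converge weakly to a point $x$ with $\tilde c(x)\le0$ for every function $\tilde c$ used on the branch. By Mazur's theorem, $x$ belongs to the closed span of the $x_n$, so \eqref{near} gives $c(x)\le0$. Hence $c(x_n)<1$ for large $n$. The family $\{\rho\in\mathcal T\setminus\{\sigma\}:c(x_\rho)<1\}$ has the required properties.
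\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Lemma \ref{lem:rule} gives (a)$\Rightarrow$(b). For (b)$\Rightarrow$(c), apply Theorem \ref{th:main} with $C=E$, $f_k=0$, $B_k=A$, $g=0$ and $T_k=I$, fixing in advance a choice of $u$ for each $(x,b,r,\eps)$ in Lemma \ref{lem:aux}. This defines a method, and $VI(A,E)=A^{-1}(0)$. The implication (c)$\Rightarrow$(d) is immediate.

Assume (d), and suppose that $P$ is not admissible. As in the proof of Lemma \ref{lem:elusive}, the set $P'$ is not admissible, so it contains two distinct points. Choose $c_0\in\mathcal L$ that is negative at one of them and greater than $3$ at the other. Put
\[
c_1=3-c_0,\qquad P_i=P\cap\{c_i<0\}\quad(i=0,1).
\]
Neither $P_0$ nor $P_1$ is admissible. Say that a position $\sigma$ has \emph{type $i$} if $c_i(x_\sigma)<1$. Thus $c_0(x_\sigma)<1$ for type $0$, and $c_0(x_\sigma)>2$ for type $1$. We shall contradict (P2) by constructing an infinite chain of alternating types whose sets $Q(\sigma)$ share a point of $P$.

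\emph{Case 1: $P$ is separable.} Call $\sigma$ \emph{rich} if $P_1\cap Q(\sigma)$ is not admissible. We claim that, for each rich $\sigma$ and each $i\in\{0,1\}$, there are countably many rich extensions $\rho$ of type $i$ whose sets $Q(\rho)$ cover $P_0\cap Q(\sigma)$ up to an admissible set.

For $i=0$, take $Z$ from Lemma \ref{lem:elusive} applied to $P_1\cap Q(\sigma)$. Apply Lemma \ref{lem:steer} with $c=c_0$ and $S=P_0\cap Q(\sigma)$. Each resulting $Q(\rho)$ meets $Z$, so each $\rho$ is rich, as required.

For $i=1$, let $R$ be the set of points of $P_0\cap Q(\sigma)$ that lie in no $Q(\rho)$ with $\rho$ a rich extension of $\sigma$ of type $1$. Suppose that $R$ is not admissible. Take $Z$ from Lemma \ref{lem:elusive} applied to $R$, and apply Lemma \ref{lem:steer} with $c=c_1$ and $S=P_1\cap Q(\sigma)$. Since this $S$ is not admissible, one of the countably many resulting extensions $\rho$ is rich. It has type $1$, and $Q(\rho)$ meets $Z$ and therefore meets $R$. This contradicts the definition of $R$. So $R$ is admissible, and the Lindel\"of property gives a countable subcover of $(P_0\cap Q(\sigma))\setminus R$. The claim is proved.

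The empty position is rich. Starting from it, apply the claim with $i=0$, then with $i=1$ to each position obtained, and so on alternately. Only countably many positions occur, so the union of all the exceptional sets is admissible. Choose $p\in P_0$ outside this union. At each stage we can pass to a selected extension $\rho$ with $p\in Q(\rho)$. This gives the desired chain.

\emph{Case 2: $P$ is closed and convex.} We construct positions $\sigma_j$ with $P_1\cap Q(\sigma_j)\ne\emptyset$, and nonempty sets $U_j\subset P_0\cap Q(\sigma_j)$ that are relatively open in $P$. Start with the empty position $\sigma_0$ and $U_0=P_0$.

Given $\sigma_j$ and $U_j$, put $S_0=U_j$ and $S_1=P_1\cap Q(\sigma_j)$, and let $i\in\{0,1\}$ have the parity of $j$. Take $Z$ from Lemma \ref{lem:elusive} applied to $S_{1-i}$. The set $S_i$ contains a nondegenerate segment, which is separable and uncountable. Lemma \ref{lem:steer}, applied to this segment and to $c_i$, gives an extension $\sigma_{j+1}$ of type $i$ such that $Q(\sigma_{j+1})$ meets both $S_i$ and $Z$. So $Q(\sigma_{j+1})$ meets both $S_0$ and $S_1$. Choose a nonempty relatively open $U_{j+1}\subset P$ of diameter at most $1/(j+1)$, with closure contained in $U_j\cap Q(\sigma_{j+1})$.

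Since $P$ is complete, the sets $U_j$ have a common point. The chain $\{\sigma_j\}$ again contradicts (P2).
\end{proof}

\begin{cor}\label{cor:iff}
Let $C$ be nonempty, $\tau$-closed and convex. The following are equivalent.
\begin{itemize}
\item[(i)] Some method converges strongly to a point of $VI(A,C)$ for every continuous monotone $A:E\to Y$ with $VI(A,C)\ne\emptyset$.
\item[(ii)] The intersection of $C$ with every closed ball is $\tau$-compact and fragmented.
\end{itemize}
For $C=E$, these hold if and only if $E=Y^*$ and $E$ has the Radon--Nikod\'ym property.
\end{cor}

\begin{proof}
If (ii) holds, apply Theorem \ref{th:main} with $P=C$. If (i) holds, Remark \ref{re:zero} gives (d) for $P=C$, so $C\subset\bigcup_mK_m$ with each $K_m$ fragmented and $\tau$-compact. By Baire's theorem, some $K_m$ contains a relative neighbourhood in $C$ of a point $p\in C$. By convexity, every bounded subset of $C$ lies in $p+t(K_m-p)$ for some $t>0$. This gives (ii).

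By the bipolar theorem, the closed unit ball of $E$ is weak$^*$ dense in that of $Y^*$. It is therefore $\tau$-compact exactly when $E=Y^*$. Now use Lemma \ref{lem:frag}.
\end{proof}

\begin{re}
Weak$^*$ compactness alone is not enough. No method as in (i) exists on the unit ball of $\ell^\infty$, of $L^\infty[0,1]$ or of the space of measures on $[0,1]$, even for operators with values in $\ell^1$, $L^1[0,1]$ or $C[0,1]$ respectively. In $\ell^1$ with $Y=c_0$, on the other hand, \eqref{alg} succeeds with the explicit rule of Remark \ref{re:ex}(ii). For $Y=E^*$, the admissible sets are the subsets of countable unions of weakly compact sets. So if a solution in a separable Banach space is known to lie in a set $P$, that information suffices for a convergent method exactly when $P$ is contained in such a union.
\end{re}

\subsection*{CONCLUSION}
Corollary \ref{cor:src} gives a strongly convergent algorithm under the hypotheses of Theorem 1 of \cite{src}, where scheme \eqref{old} can break down (Remark \ref{re:false}). It also removes $2$-uniform convexity, uniform smoothness, finiteness of the families and knowledge of the constants $\gamma_i$. Theorem \ref{th:main} and Corollary \ref{cor:rnp} go beyond the reflexive setting of \cite{TZ,KT,RS,IRS,U1,U2}, and they replace the variational inequality resolvents of \cite{U1,U2} by two operator values.

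Theorem \ref{th:conv} and Corollary \ref{cor:iff} show that the resulting range is exact. On a separable or closed convex set, the hybrid algorithm succeeds for all continuous monotone operators as soon as any method succeeds, even weakly, for the inverse strongly monotone ones. This converse concerns deterministic methods that access the operator through its values. The general rule of Lemma \ref{lem:rule} is not constructive, and no rate of convergence is claimed.

\begin{thebibliography}{99}
\bibitem{src} O. I. Agha Ibiam, L. O. Madu, E. U. Ofoedu, C. E. Onyi and H. Zegeye, Hybrid algorithm for nonlinear equilibrium, variational inequality and fixed point problems, arXiv:2012.00087.
\bibitem{BO} E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123--145.
\bibitem{BL} J. M. Borwein and A. S. Lewis, Strong rotundity and optimization, SIAM J. Optim. 4 (1994), 146--158.
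\bibitem{Fan} K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961), 305--310.
\bibitem{GMS} N. Ghoussoub, B. Maurey and W. Schachermayer, Slicings, selections and their applications, Canad. J. Math. 44 (1992), 483--504.
\bibitem{IRS} C. Izuchukwu, S. Reich and Y. Shehu, Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces, arXiv:2206.08240.
\bibitem{KT} Y. Kimura and W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356--363.
\bibitem{Nam} I. Namioka, Radon--Nikod\'ym compact spaces and fragmentability, Mathematika 34 (1987), 258--281.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Ph} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.
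\bibitem{RS} S. Reich and S. Sabach, Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces, Nonlinear Anal. 73 (2010), 122--135.
\bibitem{Sch} M. Scheepers, A direct proof of a theorem of Telg\'arsky, Proc. Amer. Math. Soc. 123 (1995), 3483--3485.
\bibitem{SS} M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, SIAM J. Control Optim. 37 (1999), 765--776.
\bibitem{TTK} W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276--286.
\bibitem{TZ} W. Takahashi and K. Zembayashi, Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings, Fixed Point Theory Appl. 2008, Article ID 528476.
\bibitem{Ts} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
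\bibitem{U1} M. O. Uba, A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints, arXiv:2606.00575.
\bibitem{U2} M. O. Uba, Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427.
\end{thebibliography}

\end{document}
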